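\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Recovery of Full-Rank Matrices from Sparse Noise by Kernel Low-Rank Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust kernel PCA and robust non-linear matrix factorization (RNLMF) remove sparse noise by seeking a nearby matrix whose image in a kernel feature space is low-rank. Both objectives are nonconvex, and their minimizers have not been shown to recover the clean data. We prove such a guarantee. Under incoherence conditions in feature space, the clean matrix is the unique global minimizer of a polynomial-kernel nuclear norm plus an $\ell_1$ penalty. The errors may take arbitrary values on a random set of entries of any density below $1/2$. The conditions hold for unions of random polynomial manifolds of fixed dimension, even when the degree is so high that each manifold alone produces a full-rank matrix. For these models the error density is optimal, the number of columns is optimal up to logarithmic factors, and the minimizer can be computed in polynomial time when the errors are independent. For well-conditioned features, we also prove that the global minimizers of Gaussian-kernel RNLMF converge to the clean matrix as the bandwidth grows.
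\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{ross} errors in a data matrix can be corrected only if the clean data are redundant. When the redundancy is linear, the theory is well developed: robust PCA returns an incoherent low-rank matrix exactly, although a constant fraction of its entries has been overwritten \cite{clmw}. Redundancy is often nonlinear, however. Samples from a curve in $\R^m$ have one degree of freedom each, yet they may form a matrix with $m$ nearly equal singular values. Kernel methods treat such data by asking for low rank after a feature map \cite{ongie17,fanchow,fanudell,rnlmf}, and in experiments they remove sparse noise far better than linear methods do. The question behind this line of work is whether the exact recovery theorem of robust PCA survives when the rank of the feature matrix replaces the rank of the data. There are two obstacles. One wrong entry contaminates many features at once, and the objective is nonconvex because the noise is penalized before the feature map while the rank is penalized after it. In this paper we overcome both and show that the answer is yes.

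\section{Related work and our contribution}
\subsection{Robust principal component analysis}
We observe $\hat X=X+E\in\R^{m\times n}$, where $E$ is sparse.\footnote{The columns and entries of $X$ are $x_j$ and $x_{ij}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_2$ is spectral, $\|\cdot\|_*$ is nuclear, and $\|\cdot\|$ is Euclidean. The vectors $e_i$ are the standard basis. Feature maps act on matrices column by column.} Robust PCA minimizes $\|Y\|_*+\lambda\|\hat X-Y\|_1$. Exact recovery was proved with dual certificates in \cite{clmw,cspw}, and extended to dense errors with random signs in \cite{ganesh}. For the factorized $\ell_1$ objective, Gong, Lai, and Ma \cite{gong} recently proved local optimality by bounding an empirical process over the tangent space. All of these results need $X$ to be low-rank.

\subsection{Kernel low-rank models}
We assume that a bound on the clean entries is known, and scale the data so that $X\in\cB:=[-1,1]^{m\times n}$. No bound is placed on $E$. Given a feature map $\phi$, the robust kernel PCA of Fan and Chow \cite{fanchow}, restricted to $\cB$, is
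\begin{equation}\label{eq:kpca}
\mathop{\text{minimize}}_{Y\in\cB}\quad \cJ(Y):=\|\phi(Y)\|_*+\lambda\|\hat X-Y\|_1 .
\end{equation}
To reduce its cost, Fan, Yang, and Udell \cite{rnlmf} introduced RNLMF, which learns a dictionary $D\in\R^{m\times d}$ and coefficients $C\in\R^{d\times n}$. With the same restriction, their preferred version is
\begin{equation}\label{eq:rnlmf}
\mathop{\text{minimize}}_{D,\ C,\ Y\in\cB}\quad \frac12\|\Phi_\sigma(Y)-\Phi_\sigma(D)C\|_F^2+\frac{\lambda_C}{2}\|C\|_F^2+\lambda_E\|\hat X-Y\|_1 ,
\end{equation}
where $\Phi_\sigma$ is the feature map of the Gaussian kernel $\exp(-\|x-y\|^2/(2\sigma^2))$. They model the data by a union of random polynomial maps. They show that the clean features factor accurately when $\sigma$ is large, and that their regularizer dominates a kernel nuclear norm \cite[Corollary 1 and Lemma 3]{rnlmf}. Thus the clean matrix has a small loss. Whether a wrong matrix can have a smaller objective is not addressed there.

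\subsection{Guarantees for nonlinear data}
The recovery statement in \cite[Theorem 2]{fanchow} rests on counting degrees of freedom and does not analyze the minimizers of \eqref{eq:kpca}. Lyu et al.\ \cite{lyu} couple robust PCA problems on local patches. Their error bound contains the residual of a linear approximation, so it does not give exact recovery on a curved manifold. Xie et al.\ \cite{xie} treat column outliers and prove convergence to stationary points. For missing entries, whose locations are known, Ongie et al.\ \cite{ongie21} give conditions under which the lifted subspace is identifiable. We know of no previous exact recovery theorem for \eqref{eq:kpca} with a nonlinear kernel, and of no error bound for \eqref{eq:rnlmf}.

\subsection{Contributions of this paper}
First, we give incoherence conditions under which $X$ is the unique global minimizer of \eqref{eq:kpca} with a polynomial kernel (Theorem \ref{thm:exact}). The same argument yields a recovery theorem for RNLMF (Theorem \ref{thm:rnlmf}). Second, we verify the conditions for random polynomial models, in which the number of manifolds and their degree may be arbitrary powers of $m$ (Theorem \ref{thm:model}). This includes data that lie in no small union of proper subspaces. Third, we solve the nonconvex problem \eqref{eq:kpca} for these models in polynomial time, from a nearly optimal number of columns (Theorem \ref{thm:alg}). All proofs are in the Appendix.

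\section{Recovery by kernel low-rank minimization}
\subsection{Incoherence in kernel feature space}
For $t\ge0$ let $\phi_t(y)=m^{-t/2}y^{\otimes t}$, the feature map of the kernel $(x^\top y/m)^t$. Fix an integer $q\ge1$. Let $R=\operatorname{rank}\phi_q(X)$, and let $P$ and $\Pi$ be the orthogonal projectors onto the column and row spaces of $\phi_q(X)$. For $\mu\ge2$, we call $X\in\cB$ \emph{$\mu$-incoherent} if, for all $i$ and $j$,
\begin{align}
&\|x_j\|^2\ge m/\mu,\qquad \|\phi_{q-1}(X)\|_2^2\le \mu n/R, \tag{A1}\\
&\|P(e_i\otimes\phi_{q-1}(x_j))\|^2\le\mu/m, \tag{A2}\\
&\Pi_{jj}\le\mu R/n. \tag{A3}
\end{align}
Condition (A1) says that the columns are not too short and do not crowd around a few directions. Condition (A2) says that changing one entry of $x_j$ moves its feature vector almost orthogonally to the column space. Condition (A3) bounds the leverage of each column. For $q=1$, (A2) and (A3) are the usual incoherence conditions, with $R\le\mu$. For larger $q$, the rank $R$ can far exceed $m$ while $\mu$ stays polylogarithmic.

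\subsection{Robustness in data space}
Conditionally on $X$, the noise follows one of two models.
\begin{itemize}
\item[(N1)] Each position is selected independently with probability at most $\rho<1/2$. An adversary who sees $X$ and all selected positions chooses any $E$ supported on them. We put $\gamma=1-2\rho$.
\item[(N2)] The entries of $E$ are independent and symmetrically distributed, and each is nonzero with probability at most $\rho<1$. We put $\gamma=1-\rho$.
\end{itemize}
Throughout, $L=\log(mn)\ge2$ and
\[
\Lambda=\frac{\mu L}{\gamma},\qquad \eta=\frac1{\sqrt m}+\sqrt{\frac Rn},\qquad \lambda_0=\frac1m\sqrt{\frac Rn}.
\]
To treat both kernels, let $\omega(y)$ be either $1$ or $\exp(-\|y\|^2/(2m))$, and define
\[
\chi(y)=\omega(y)\phi_q(y),\qquad \cN(Y)=\|(I-P)\chi(Y)(I-\Pi)\|_* .
\]
The next lemma is the main tool. It shows that a matrix can fit the noise only by paying in $\cN$.

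\begin{lemma}\label{lem:key}
There is a constant $a=a(q)$ with the following property. Suppose $X$ is $\mu$-incoherent and $\eta\le\Lambda^{-a}$, and put $\tau=\Lambda^a\eta/\lambda_0$. With probability at least $1-(mn)^{-10}$,
\begin{equation}\label{eq:key}
\|\hat X-Y\|_1-\|E\|_1\ \ge\ \frac\gamma2\|Y-X\|_1-\tau\,\cN(Y)\qquad\text{for all }Y\in\cB .
\end{equation}
This remains true if $\Pi$ is replaced by any orthogonal projector that depends only on $X$ and satisfies (A3).
\end{lemma}

The inequality holds on all of $\cB$, and this is what defeats the nonconvexity. Its proof uses two certificates. The first, built from the clean data, measures the correlation between $Y-X$ and the noise up to a nonlinear remainder. The remainder is small unless a column of $Y$ is strongly aligned with its own noise. The second certificate, built from tensor powers of the noise, bounds the number of such columns.

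\subsection{Recovery guarantees}
\begin{theorem}\label{thm:exact}
There is a constant $b=b(q)$ with the following property. Suppose $X$ is $\mu$-incoherent, $\eta\le\Lambda^{-2b}$, and
\begin{equation}\label{eq:window}
\Lambda^{b}\lambda_0\le\lambda\le\Lambda^{-b}\lambda_0/\eta .
\end{equation}
Take $\phi=\phi_q$ in \eqref{eq:kpca}. With probability at least $1-(mn)^{-10}$,
\begin{equation}\label{eq:sharp}
\cJ(Y)-\cJ(X)\ge\frac{\gamma\lambda}{4}\|Y-X\|_1\qquad\text{for all }Y\in\cB .
\end{equation}
In particular, $X$ is the unique global minimizer.
\end{theorem}

The condition on $\eta$ asks only that $m$ and $n/R$ exceed a fixed power of $\Lambda$. The rank of $X$ plays no role.

For RNLMF we use two more conditions. Let $s$ be the smallest nonzero singular value of $\phi_q(X)$.
\begin{itemize}
\item[(A4)] The rows of $\phi_0(X),\dots,\phi_{q-1}(X)$ lie in the row space of $\phi_q(X)$.
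\item[(A5)] $s^2\ge n/(\mu R)$.
\end{itemize}

\begin{theorem}\label{thm:rnlmf}
Suppose $X$ is $\mu$-incoherent, $\eta\le\Lambda^{-2b}$, and (A4) and (A5) hold. With probability at least $1-(mn)^{-10}$, the following is true for every $\sigma\ge\sqrt m$. Put
\[
\beta=\sqrt m/\sigma,\qquad d=R,\qquad \lambda_E=\beta^{2q+1},\qquad 0\le\lambda_C\le\beta^{2q+2}.
\]
Every $(D,C,Y)$ whose objective is within $\beta^{2q+2}$ of the infimum of \eqref{eq:rnlmf} satisfies
\[
\|Y-X\|_1\le c_X/\sigma ,
\]
where $c_X$ depends on $X,q,\mu,\gamma$ but not on $\sigma$ or $E$. Without (A5), the conclusion holds if \eqref{eq:rnlmf} is further restricted to a suitable neighborhood of $Y=X$, which is also independent of $\sigma$ and $E$.
\end{theorem}

Thus the error of RNLMF tends to zero at a fixed matrix size. The regime, a wide kernel with as many atoms as the polynomial feature rank, is the one singled out in \cite[Corollary 1]{rnlmf}.

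\section{Random polynomial models}
Fix integers $r,A\ge1$ and set $q=2A+2$. Let
\begin{equation}\label{eq:model}
x_j=B^{-1}G_{l_j}\psi(z_j),\qquad j=1,\dots,n .
\end{equation}
Here $G_1,\dots,G_k\in\R^{m\times\bar r}$ have standard normal entries, the labels $l_j$ are uniform on $\{1,\dots,k\}$, and all random variables are independent and unobserved. The factor $B$ is a large constant times $\sqrt L$ and serves only to put $X$ in $\cB$. We consider two choices of $\psi:\R^r\to\R^{\bar r}$.
\begin{itemize}
\item[(M1)] \emph{Fixed degree.} The vector $z_j$ is uniform on $[-1,1]^r$, and $\psi$ lists all monomials of degree at most $p$, including the constant. Here $p$ is fixed and $\bar r=\binom{r+p}{p}$. This is the union of polynomial maps in \cite[Section III-A]{rnlmf}, with random labels.
\item[(M2)] \emph{Arbitrary degree.} The vector $z_j$ is uniform on $[0,2\pi]^r$, and $\psi$ is the Kronecker product, over its $r$ coordinates $z$, of
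\[
(2p+1)^{-1/2}\big(1,\sqrt2\cos z,\sqrt2\sin z,\dots,\sqrt2\cos pz,\sqrt2\sin pz\big).
\]
Here $\bar r=(2p+1)^r$, and $p$ may grow with $m$. The data are polynomials in the variables $\cos z$ and $\sin z$.
\end{itemize}
In (M2) with $\bar r\ge m$, each of the $k$ manifolds spans $\R^m$. In statements about these models, constants may depend on $r$, $A$, $\rho$, and, in (M1), on $p$. We assume $k\bar r\le m^A$ and write
\[
\nu=\min\{m,\ n/(k\bar r)\}.
\]

\begin{lemma}\label{lem:model}
There are constants $c_1,c_2$ such that, if $\nu\ge L^{c_2}$, the following hold with probability at least $1-(mn)^{-10}$. The matrix $X$ lies in $\cB$, is $\mu$-incoherent with $\mu=L^{c_1}$, and satisfies (A4). In (M1), $R=k\binom{r+pq}{r}$ and (A5) holds. In (M2), $R=k(2pq+1)^r$.
\end{lemma}

In both cases $R$ is within a constant factor of $k\bar r$.

\begin{theorem}\label{thm:model}
There are constants $c_3,c_4>0$ such that, if $\nu\ge L^{c_3}$, the following hold under (N1) or (N2) with probability at least $1-(mn)^{-5}$.
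\begin{enumerate}
\item For $\phi=\phi_q$ and $\lambda$ in the nonempty interval \eqref{eq:window}, inequality \eqref{eq:sharp} holds, and $X$ is the unique solution of \eqref{eq:kpca}.
\item For $\phi=\Phi_\sigma$ with $\sigma=\sqrt m$ and a suitable deterministic $\lambda$, every solution of \eqref{eq:kpca} satisfies $\|Y-X\|_1\le\exp(-\nu^{c_4})$.
\item The global conclusion of Theorem \ref{thm:rnlmf} holds in (M1), and the local conclusion holds in (M2).
\end{enumerate}
\end{theorem}

\begin{remark}
\textup{The error in part 2 cannot be zero in general. The Gaussian Gram matrix of distinct points is nonsingular, so $\|\Phi_\sigma(\cdot)\|_*$ is differentiable at $X$. If an interior point $X$ were optimal, the gradient would equal $\lambda\operatorname{sign}(E_{ij})$ at every corrupted position. The gradient does not depend on $E$, so this holds for at most one sign pattern on a given support.}
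\end{remark}

\section{Optimization}
We now solve \eqref{eq:kpca} with $\phi=\phi_q$ for the models \eqref{eq:model}. We may assume $n\le mR$, since a wider matrix can be processed in batches. Set
\[
\lambda=\Lambda^{-b}\lambda_0/\eta,\qquad \delta=\frac{\gamma m\lambda}{32q^2},\qquad \delta_1=\frac{\delta}{25B}.
\]
Then $m\lambda\ge\Lambda^{-b}/2$, so $1/\delta$ is only polylogarithmic.

\subsection{Initialization by medians}
We locate neighbors using one half of the rows, and take medians over these neighbors in the other half. Near $\rho=1/2$, two noisy columns cannot be compared reliably. We therefore first replace each column by the best median of $T$ other columns, where $T$ is an odd constant with $e^{-\gamma^2T/2}\le\gamma/100$. Enumerating centers of small subsets is a familiar device in clustering \cite{inaba}. For a set $I$ of rows, we measure fit by
\[
d_I(u,v)=\frac1{|I|}\sum_{i\in I}\min\{|u_i-v_i|/\delta_1,\ 1\}.
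\]

\subsection{Refinement by the prox-linear method}
Given $Y_t$, we linearize the feature map and obtain the convex function
\begin{equation}\label{eq:sur}
\cJ_t(Y)=\|\phi_q(Y_t)+\phi_q'(Y_t)[Y-Y_t]\|_*+\lambda\|\hat X-Y\|_1+\frac{q^2}{m}\|Y-Y_t\|_F^2 .
\end{equation}
Such steps are known to converge quickly near sharp minima \cite{charis}. Because \eqref{eq:sharp} gives sharpness in $\ell_1$, entrywise accuracy $\delta$ is enough to start them.

\subsection{The overall algorithm}
\begin{algorithm}[h]
\caption{Global solution of \eqref{eq:kpca}}\label{alg}
\begin{algorithmic}[1]
\For{each of the two halves $I$ of the rows}
\State For each $j$, let $\tilde x_j$ minimize $d_I(\hat x_j,\cdot)$ among all entrywise medians, on $I$, of $T$ other columns of $\hat X$.
\State Let $S_j$ be the set of $l$ such that $|\tilde x_{ij}-\tilde x_{il}|\le3\delta_1$ for at least half of the $i\in I$.
\State For $i\notin I$, let $[Y_0]_{ij}$ be the median of $\{\hat x_{il}:l\in S_j\}$, clipped to $[-1,1]$.
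\EndFor
\For{$t=0,1,\dots$}
\State Let $Y_{t+1}$ minimize $\cJ_t$ over $\{Y\in\cB:\|Y-Y_0\|_\infty\le\delta\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Consider (M1) or (M2). Suppose that, given $X$, the entries of $E$ are independent, have arbitrary distributions, and are nonzero with probability at most $\rho<1/2$. There is a constant $c_5$ such that, if $\nu\ge L^{c_5}$ and $n\le mR$, then with probability at least $1-(mn)^{-4}$, Algorithm \ref{alg} satisfies
\[
\|Y_t-X\|_1\le 2^{-t}mn\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\section{Time and sample complexity}
The initialization takes $O(mn^{T+1})$ operations. Each later step is a semidefinite program involving an $m^q\times n$ matrix. Solving every step to objective accuracy $\epsilon$ adds at most $8\epsilon/(\gamma\lambda)$ to the error in Theorem \ref{thm:alg}. Hence $X$ is found to accuracy $\epsilon$ in time polynomial in $m$, $n$, and $\log(1/\epsilon)$.

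The bound $\rho<1/2$ in (N1) is optimal. Redraw the first row of every $G_l$ to obtain a second clean matrix $X'$, and choose each observed entry from $X$ or $X'$ by a fair coin. No method can tell which of the two was the original.

The requirement $n\ge k\bar rL^{c_3}$ is optimal up to its logarithmic factor. If $n\le k\bar r/2$, then by Markov's inequality, with probability at least $1/2$ at most $\bar r$ columns carry the label $l_1$. Their vectors $\psi(z_j)$ are almost surely linearly independent. Given all latent variables and all other entries, $x_{11}$ then has a nondegenerate normal law. If it is overwritten, it cannot be recovered exactly.

\section{Conclusion}
We have shown that low rank in a kernel feature space, together with incoherence, suffices for exact correction of sparse noise. On random polynomial manifolds, this holds up to the optimal error density, with nearly the fewest possible columns, and in polynomial time for independent errors. The results have limits. The exponents of the logarithms and of the running time are not optimized, and the latent dimension in our examples is fixed. Theorem \ref{thm:rnlmf} concerns the minimizers of RNLMF and not the alternating iterations of \cite{rnlmf}. Whether those iterations reach a global minimizer, and whether (A5) can be dropped in (M2), remain open.

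\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Standard tools and conventions}
We use the following published results. The $\xi_l$ are independent uniform signs.
\begin{itemize}
\item[(T1)] \cite{tropp} Let $A_l$ be fixed $d_1\times d_2$ matrices, and let $v$ bound both $\|\sum A_lA_l^\top\|_2$ and $\|\sum A_l^\top A_l\|_2$. Then $\Pr(\|\sum\xi_lA_l\|_2\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$. The same holds for standard normal coefficients.
\item[(T2)] \cite{tropp} Let $S$ be a sum of independent positive semidefinite $d_1\times d_1$ matrices of norm at most $u$, with $\|\E S\|_2\le v$. Then $\Pr(\|S-\E S\|_2\ge t)\le2d_1e^{-t^2/(2u(v+t))}$.
\item[(T3)] \cite[Chapter 9]{odonnell} If $f$ is a polynomial of degree $q$ in the $\xi_l$, then $(\E\|f\|^t)^{1/t}\le(t-1)^{q/2}(\E\|f\|^2)^{1/2}$ for $t\ge2$. The vector-valued case follows from the scalar case by Minkowski's inequality.
\item[(T4)] \cite[proof of Theorem 4.12]{lt} If $f$ is convex and nondecreasing, $\mathcal T$ is bounded, and the $\zeta_l$ are $1$-Lipschitz with $\zeta_l(0)=0$, then $\E f(\sup_{t\in\mathcal T}\sum\xi_l\zeta_l(t_l))\le\E f(\sup_{t\in\mathcal T}\sum\xi_lt_l)$.
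\item[(T5)] \cite{aronszajn} If positive semidefinite kernels satisfy $\cK\succeq c\kappa$, then every function in the reproducing kernel Hilbert space of $\kappa$ belongs to that of $\cK$, with norm larger by a factor of at most $c^{-1/2}$.
\end{itemize}
``With high probability'' means with failure probability at most $(mn)^{-20}$, after union bounds over the indices involved. In the next three proofs, $x\lesssim y$ means $x\le\Lambda^cy$, and $c$ denotes constants that depend only on $q$. Note that $\Lambda\ge4$ and $\gamma\ge1/\Lambda$.

Write $H=Y-X$ and $\Delta=\chi(Y)-\chi(X)$. On $[-1,1]^m$, the product rule gives $\|\chi\|\le1$, $\|\chi'[v]\|\le c\|v\|/\sqrt m$, and $\|\chi''[v,v]\|\le c\|v\|^2/m$. Since $\|h_j\|^2\le\|H\|_\infty\|h_j\|_1$ and $\|H\|_\infty\le2$, Taylor's theorem gives, for every vector $g$,
\begin{align}
\|\Delta\|_F^2&\le c\|H\|_\infty\|H\|_1/m, \label{eq:lip}\\
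|\ip{g}{\chi(y_j)-\chi(x_j)}|&\le\Big(\max_i|\ip{g}{\partial_i\chi(x_j)}|+c\|g\|/m\Big)\|h_j\|_1 . \label{eq:taylor}
\end{align}
The same bounds hold for $\Phi_{\sqrt m}$ in place of $\chi$. The range of $P$ consists of symmetric tensors, so $P\partial_i\phi_q(x)=qm^{-1/2}P(e_i\otimes\phi_{q-1}(x))$. By (A2) and $|\partial_i\omega|\le1/m$,
\begin{equation}\label{eq:Pd}
\|P\partial_i\chi(x_j)\|\lesssim1/m .
\end{equation}

\subsection{Proof for Lemma \ref{lem:key}}
\begin{proof}
Let $\Xi$ be an auxiliary $m\times n$ matrix of independent uniform signs, with columns $\xi_j$. Steps 1--3 bound $\ip{\Xi}{H}$ for all $Y\in\cB$ at once; the random events used there do not involve $Y$. Step 4 transfers the bound to $E$.

\emph{Step 1: the first certificate.} Let $W$ have columns
\[
w_j=\alpha_j\sqrt m\ \xi_j\otimes\phi_{q-1}(x_j),\qquad \alpha_j=(m/\|x_j\|^2)^{q-1}/\omega(x_j)\lesssim1 .
\]
View $W$ as a series in the signs $\xi_{ij}$. By (A1), its two variance parameters in (T1) are $\lesssim m\|\phi_{q-1}(X)\|_2^2\lesssim mn/R$ and $\lesssim m^2$. By (A2), $\E\|Pw_j\|^2\lesssim m$. Hence, with high probability,
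\[
\|W\|_2\lesssim\sqrt{mn/R}+m=\eta/\lambda_0,\qquad \|Pw_j\|\lesssim\sqrt m .
\]
The $j$-th column of $W-(I-P)W(I-\Pi)$ is $g_j=Pw_j+(I-P)W\Pi e_j$. By (A3),
\[
\|g_j\|\lesssim\sqrt m+\|W\|_2\sqrt{R/n}\lesssim\eta m .
\]
By \eqref{eq:Pd}, $|\ip{Pw_j}{\partial_i\chi(x_j)}|\lesssim m^{-1/2}$. For the other part of $g_j$, put $t=(I-P)\partial_i\chi(x_j)$, a fixed vector with $\|t\|^2\lesssim1/m$. Then $\ip{W\Pi e_j}{t}=\sum_l\Pi_{lj}\ip{w_l}{t}$ is a series in the signs with variance
\[
m\sum_l\Pi_{lj}^2\alpha_l^2\sum_{i'}\ip{e_{i'}\otimes\phi_{q-1}(x_l)}{t}^2\lesssim m\|t\|^2\,\Pi_{jj}\lesssim R/n .
\]
So, with high probability, $|\ip{g_j}{\partial_i\chi(x_j)}|\lesssim\eta$ for all $i,j$. Since $(I-P)\chi(X)=0$, we also have $|\ip{(I-P)W(I-\Pi)}{\Delta}|\le\|W\|_2\,\cN(Y)$. Together with \eqref{eq:taylor}, this gives
\begin{equation}\label{eq:s1}
|\ip W\Delta|\lesssim\eta\|H\|_1+(\eta/\lambda_0)\cN(Y).
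\end{equation}

\emph{Step 2: the remainder.} We have $\ip{w_j}{\chi(y)}=(\xi_j^\top y)\ell_j(y)$, where
\[
\ell_j(y)=\big(x_j^\top y/\|x_j\|^2\big)^{q-1}\omega(y)/\omega(x_j).
\]
This function satisfies $\ell_j(x_j)=1$, and $\|\nabla\ell_j\|_\infty\lesssim1/m$ on the cube. Therefore
\[
|\xi_j^\top h_j-\ip{w_j}{\chi(y_j)-\chi(x_j)}|=|\xi_j^\top y_j|\,|1-\ell_j(y_j)|\lesssim|\xi_j^\top y_j|\,\|h_j\|_1/m .
\]
For $\theta\in(0,1)$, let $F=\{j:|\xi_j^\top y_j|>\theta m\}$. Summing over $j$ gives
\begin{equation}\label{eq:s2}
|\ip\Xi H-\ip W\Delta|\lesssim\theta\|H\|_1+m|F| .
\end{equation}

\emph{Step 3: the second certificate.} Assume $\eta\le\Lambda^{-a_0}\theta^{q+2}$ for a large $a_0=a_0(q)$. With high probability $\max_j|\xi_j^\top x_j|\lesssim\sqrt m$, so this maximum is at most $\theta m/2$. Every $j\in F$ then has $\|h_j\|_1\ge\theta m/2$, and
\begin{equation}\label{eq:crude}
m|F|\le2\|H\|_1/\theta .
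\end{equation}
We now improve this bound. Let $\tilde w_j$ be $\phi_q(\xi_j)$ with all entries that have a repeated index set to zero, and let $\tilde W$ have these columns. They are independent and satisfy
\[
\|\tilde w_j\|\le1,\qquad \E\,\tilde w_j\tilde w_j^\top\preceq q!\,m^{-q}I,\qquad
|\ip{\tilde w_j}{\phi_q(y)}-(\xi_j^\top y/m)^q|\le q^2/m
\]
for $y\in[-1,1]^m$. The last bound holds because at most a fraction $q^2/m$ of the index tuples contain a repetition. By (A1),
\[
\mu n/R\ge\|\phi_{q-1}(X)\|_F^2/m^{q-1}\ge n(\mu m)^{1-q},
\]
so $R\lesssim m^{q-1}$. In particular, $\E\|P\tilde w_j\|^2\le q!R/m^q\lesssim1/m$. By (T2) and (T3), with high probability,
\[
\|\tilde W\|_2\lesssim1+\sqrt{n/m^q}\lesssim\eta\sqrt{n/R},\qquad \|P\tilde w_j\|\lesssim\eta .
\]
For $j\in F$ we have $|\ip{\tilde w_j}{\chi(y_j)}|\ge e^{-1/2}(\theta^q-q^2/m)\ge\theta^q/4$. Let $S$ be diagonal, with the signs of these inner products on $F$ and zeros elsewhere. By (A3), $\|S\Pi\|_F^2\lesssim|F|R/n$. Pair $\tilde WS$ with the three terms of
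\[
\chi(Y)=P\chi(Y)+(I-P)\chi(Y)(I-\Pi)+(I-P)\Delta\Pi .
\]
Using \eqref{eq:lip}, we obtain
\begin{align*}
\theta^q|F|/4&\le|F|\max_j\|P\tilde w_j\|+\|\tilde W\|_2\,\cN(Y)+\|\tilde W\|_2\|S\Pi\|_F\|\Delta\|_F\\
&\lesssim\eta|F|+\frac{\eta}{m\lambda_0}\cN(Y)+\eta\sqrt{|F|\,\|H\|_1/m}.
\end{align*}
Inserting \eqref{eq:crude} on the right gives $m|F|\lesssim\eta\theta^{-q-1}\|H\|_1+\theta^{-q}(\eta/\lambda_0)\cN(Y)$. Note that $\eta\theta^{-q-1}\le\theta$. With \eqref{eq:s1} and \eqref{eq:s2}, it follows that for some $a_1=a_1(q)$,
\[
\ip\Xi H\le\Lambda^{a_1}\big(\theta\|H\|_1+\theta^{-q}(\eta/\lambda_0)\cN(Y)\big).
\]
Choose $\theta=\Lambda^{-a_1-4}$, and then choose $a\ge1$ large enough. The assumption of this step holds, and with high probability
\begin{equation}\label{eq:linear}
\ip\Xi H\le\frac\gamma{32}\|H\|_1+\frac{\gamma\tau}{64}\cN(Y)\qquad\text{for all }Y\in\cB .
\end{equation}

\emph{Step 4: transfer to the noise.} If $\tau\cN(Y)>2\|H\|_1$, then \eqref{eq:key} follows from the triangle inequality. It is also trivial for $Y=X$. It remains to treat the set
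\[
\mathcal T=\{H/\|H\|_1:\ Y\in\cB,\ Y\ne X,\ \tau\cN(Y)\le2\|H\|_1\},
\]
which does not depend on the noise. The quantity $\sup_{t\in\mathcal T}\ip\Xi t$ is always at most $1$. By \eqref{eq:linear}, it is at most $\gamma/16$ with high probability.

Under (N1), let $\zeta_{ij}(u)=-|u|$ at selected positions and $\zeta_{ij}(u)=|u|$ elsewhere. Under (N2), let $\zeta_{ij}(u)=-\operatorname{sign}(E_{ij})u$ if $E_{ij}\ne0$ and $\zeta_{ij}(u)=|u|$ otherwise. In both cases these random functions are independent, positively homogeneous, and $1$-Lipschitz, and
\[
|E_{ij}-u|-|E_{ij}|\ge\zeta_{ij}(u),\qquad \E\zeta_{ij}(u)\ge\gamma|u| .
\]
Thus \eqref{eq:key} holds whenever
\[
Z:=\sup_{t\in\mathcal T}\sum_{ij}\big(\E\zeta_{ij}(t_{ij})-\zeta_{ij}(t_{ij})\big)\le\gamma/2 .
\]
Let $f(u)=\max\{u-\gamma/8,0\}$, and let $\zeta'$ be an independent copy of $\zeta$. We apply Jensen's inequality and symmetrization, and then (T4) conditionally to the functions $(\zeta'_{ij}-\zeta_{ij})/2$:
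\[
\E f(Z)\le\E f\Big(\sup_{t\in\mathcal T}\sum_{ij}\xi_{ij}(\zeta'_{ij}-\zeta_{ij})(t_{ij})\Big)\le\E f\Big(2\sup_{t\in\mathcal T}\ip\Xi t\Big)\le2(mn)^{-20}.
\]
Since $\gamma\ge1/\Lambda\ge m^{-1/2}$, Markov's inequality gives $\Pr(Z>\gamma/2)\le(mn)^{-10}$. The only properties of $\Pi$ that we used are those listed in the lemma.
\end{proof}

\subsection{Proof for Theorem \ref{thm:exact}}
\begin{proof}
If $U$ and $V$ have orthonormal columns, the duality between the nuclear and spectral norms gives, for every $M$,
\begin{equation}\label{eq:subgrad}
\|M\|_*\ge\ip{UV^\top}{M}+\|(I-UU^\top)M(I-VV^\top)\|_* .
\end{equation}
Take $\omega=1$, and let $\phi_q(X)=U\Sigma V^\top$ be a compact singular value decomposition. The columns of $UV^\top$ lie in the range of $P$ and have norm $\lesssim\sqrt{R/n}$. By \eqref{eq:taylor} and \eqref{eq:Pd}, $|\ip{UV^\top}{\Delta}|\le\Lambda^c\lambda_0\|H\|_1$. Now \eqref{eq:subgrad} with $M=\phi_q(Y)$ and Lemma \ref{lem:key} give
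\[
\cJ(Y)-\cJ(X)\ge(\gamma\lambda/2-\Lambda^c\lambda_0)\|H\|_1+(1-\lambda\tau)\cN(Y).
\]
For $b$ large enough, \eqref{eq:window} implies $\Lambda^c\lambda_0\le\gamma\lambda/4$ and $\lambda\tau\le1$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:rnlmf}}
\begin{proof}
Work on the event of Lemma \ref{lem:key} with $\omega=1$. The constant $c_X$ may change from line to line. Let $Z_0=\phi_q(X)$. Let $Z$ be a best approximation of $\phi_q(Y)$ of rank at most $R$, and put $\epsilon=\|\phi_q(Y)-Z\|_F\le\sqrt n$.

Let $M$ be obtained from $(I-P)Z(I-\Pi)$ by replacing its nonzero singular values with $1$. The row and column spaces of $M$ are orthogonal to those of $Z_0$. By the Eckart--Young theorem, $Z_0$ is a best rank-$R$ approximation of $Z_0+sM$. Hence $\|Z-Z_0-sM\|_F^2\ge\|sM\|_F^2$, that is,
\[
\|(I-P)Z(I-\Pi)\|_*=\ip M{Z-Z_0}\le\|Z-Z_0\|_F^2/(2s).
\]
Consequently $\cN(Y)\le\sqrt n\,\epsilon+(\epsilon^2+\|\Delta\|_F^2)/s$. By \eqref{eq:lip}, we have $\tau\|\Delta\|_F^2/s\le\gamma\|H\|_1/4$ whenever
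\begin{equation}\label{eq:nbhd}
\|H\|_\infty\le\gamma ms/(4c\tau).
\end{equation}
Under (A5), $\tau/(ms)\le\Lambda^a\sqrt\mu\,\eta$, so \eqref{eq:nbhd} holds on all of $\cB$ for $b$ large enough. Without (A5), we take \eqref{eq:nbhd} as the neighborhood in the statement. In either case, Lemma \ref{lem:key} gives
\begin{equation}\label{eq:rank}
\|\hat X-Y\|_1-\|E\|_1\ge\gamma\|H\|_1/4-c_X\epsilon .
\end{equation}

As in \cite{rnlmf}, we expand the Gaussian feature map:
\begin{equation}\label{eq:fock}
\Phi_\sigma(y)=e^{-\|y\|^2/(2\sigma^2)}\bigoplus_{t\ge0}\frac{\beta^t}{\sqrt{t!}}\phi_t(y).
\end{equation}
Let $S_Y$ be the diagonal matrix of the exponential factors of the columns of $Y$. Its diagonal entries lie in $[e^{-1/2},1]$. The degree-$q$ block of $\Phi_\sigma(D)CS_Y^{-1}$ has rank at most $R$. So, for all $D$ and $C$, the first term of \eqref{eq:rnlmf} is at least $\beta^{2q}\epsilon^2/(2e\,q!)$.

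For comparison, let $D_0$ consist of $R$ columns of $X$ with independent features, and write $\phi_q(X)=\phi_q(D_0)C_0$. By (A4), $\phi_t(X)=\phi_t(D_0)C_0$ for every $t\le q$. The triple $(D_0,S_{D_0}^{-1}C_0S_X,X)$ therefore has a residual only in degrees above $q$. Its objective is at most $\lambda_E\|E\|_1+c_X\beta^{2q+2}$. By \eqref{eq:rank}, every triple in the statement satisfies
\[
\frac{\epsilon^2}{2e\,q!}+\beta\Big(\frac\gamma4\|H\|_1-c_X\epsilon\Big)\le c_X\beta^2 .
\]
Minimizing the left side over $\epsilon$ yields $\|H\|_1\le c_X\beta$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:model}}
\begin{proof}
From here on, $\lesssim$ hides a fixed power of $L$ whose exponent does not depend on $c_2$. Probabilistic bounds hold with high probability. Normal tail bounds give $X\in\cB$.

\emph{Step 1: function spaces.} Write $u=(l,z)$, $\Psi(u)=e_l\otimes\psi(z)$, and $\kappa(u,u')=\ip{\Psi(u)}{\Psi(u')}$. The values $\kappa(u,u)$ lie between $1$ and a constant. For $t\ge1$, let $\cH_t$ be the reproducing kernel Hilbert space of $\kappa^t$. It is an orthogonal sum over the labels. For each label, it consists of the polynomials of degree at most $tp$ in (M1), and of the trigonometric polynomials of degree at most $tp$ in each variable in (M2). As sets, these spaces increase with $t$ and contain the constants.

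We have $x_j=x(u_j)$, where $x(u)=B^{-1}(g_1(u),\dots,g_m(u))^\top$ and the $g_i$ are independent standard Gaussian elements of $\cH_1$. Put
\[
\cK(u,u')=\frac1m\sum_ig_i(u)g_i(u'),\qquad\text{so that}\qquad \ip{\phi_t(x(u))}{\phi_t(x(u'))}=B^{-2t}\cK(u,u')^t .
\]
Expanding in tensor Legendre polynomials in (M1), or in the Fourier basis in (M2), shows that $\sup h^2/\E h(u)^2$ is at most $k(tp+1)^{2r}$ or $k(2tp+1)^r$ on $\cH_t$. Both are $O(t^{2r}k\bar r)$. Apply (T2) in an $L^2$-orthonormal basis. If $t\le m$ and $n/(k\bar r)$ exceeds a large constant times $t^{2r}L$, we obtain
\begin{equation}\label{eq:sample}
\sum_jh(u_j)^2\ge\frac n2\,\E h(u)^2,\qquad \sup h^2\lesssim\frac{t^{2r}k\bar r}{n}\sum_jh(u_j)^2\qquad\text{for all }h\in\cH_t .
\end{equation}

\emph{Step 2: multiplication by a random function.} For $1\le t<q$ and $g\in\cH_1$, let $M_g:\cH_t\to\cH_{t+1}$ be multiplication by $g$. Let $M_1,M_2,\dots$ be these operators for an orthonormal basis of $\cH_1$. Since $M_g^*\kappa^{t+1}(u,\cdot)=g(u)\kappa^t(u,\cdot)$, we have $\sum_fM_fM_f^*=I$. We claim that
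\begin{equation}\label{eq:mult}
\Big\|\sum_fM_f^*M_f\Big\|_2\lesssim1 .
\end{equation}
The sum does not depend on the basis, and it splits over the labels. In (M1), each label contributes $\bar r=O(1)$ contractions, which proves the claim.

In (M2), the operator is a tensor product over the $r$ variables, so we may take $r=1$ and use complex exponentials. Let $N_t(w)$ count the tuples in $\{-p,\dots,p\}^t$ with sum $w$. The functions $(N_t(w)/(2p+1)^t)^{1/2}e^{\mathrm{i}wz}$ form an orthonormal basis of $\cH_t$. In this basis the operator is diagonal, with entries
\[
\sum_{f=-p}^pN_t(w)/N_{t+1}(w+f).
\]
By symmetry, assume $w\le0$. Given a tuple with sum $w$ and an integer $0\le v\le(f+p)/2$, add $v$ to the first nonpositive entry and append $f-v$. The result is an admissible tuple with sum $w+f$, and this map is at most $t$-to-one. Hence
\[
N_{t+1}(w+f)\ge N_t(w)\,\frac{f+p+1}{2t}.
\]
Each diagonal entry is thus at most $2t(1+\log(2p+1))$, and \eqref{eq:mult} follows because $p\le m^A$.

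By (T1), a standard Gaussian element $g$ of $\cH_1$, or of any subspace of $\cH_1$, therefore satisfies
\begin{equation}\label{eq:Mg}
\|M_g\|_2\lesssim1,\qquad \|g\|_{\cH_1}^2\lesssim k\bar r\le m^A .
\end{equation}

\emph{Step 3: $\cK^q\succeq c\kappa^q$ for a constant $c>0$.} We decouple the factors, in the spirit of \cite{bcpv}. Take $q$ disjoint groups of $m'=\lfloor m/q\rfloor$ rows, and let $\cK_v$ be the average of $g_i(u)g_i(u')$ over group $v$. The Schur product theorem gives $\cK^q\succeq(m'/m)^q\prod_v\cK_v$.

Identify a symmetric kernel $F\in\cH_t\otimes\cH_t$ with a self-adjoint operator on $\cH_t$, and denote its operator norm by $|F|_t$. Then $\kappa^t$ is the identity, and $g(u)g(u')F(u,u')$ corresponds to $M_gFM_g^*$. If $F$ is independent of group $v$, then
\begin{equation}\label{eq:shrink}
|(\cK_v-\kappa)F|_{t+1}\lesssim m^{-1/2}|F|_t .
\end{equation}
Indeed, given $F$, the left side is the norm of a centered average of $m'$ independent operators $M_{g_i}FM_{g_i}^*$. Truncate each of them at the first bound in \eqref{eq:Mg}. By the tail in (T1), this changes the mean by at most $|F|_t/m$, and with high probability it changes no summand. Now apply (T2) separately to the positive and negative parts of $F$.

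Next expand
\[
\prod_v\cK_v-\kappa^q=\sum_{\emptyset\ne S\subseteq\{1,\dots,q\}}\kappa^{q-|S|}\prod_{v\in S}(\cK_v-\kappa).
\]
If $|S|<q$, start from $|\kappa^{q-|S|}|_{q-|S|}=1$ and apply \eqref{eq:shrink} $|S|$ times. The term has norm $\lesssim m^{-1/2}$. If $|S|=q$, start from $|\cK_1-\kappa|_1\lesssim m^A$ and apply \eqref{eq:shrink} $q-1=2A+1$ times, with the same result. For $c_2$ large, the sum has norm at most $1/2$. So $\prod_v\cK_v\succeq\kappa^q/2$, as required.

By (T5), every $h\in\cH_q$ now has a representation
\begin{equation}\label{eq:rep}
h(u)=\ip{T_h}{\phi_q(x(u))},\qquad \|T_h\|\lesssim\|h\|_{\cH_q}.
\end{equation}

\emph{Step 4: the rank and (A3)--(A5).} Every coordinate of $\phi_q(x(\cdot))$ belongs to $\cH_q$. With \eqref{eq:rep}, this shows that the row space of $\phi_q(X)$ is exactly $\{(h(u_j))_j:h\in\cH_q\}$, which gives (A4). By \eqref{eq:sample}, evaluation at the samples is injective on $\cH_q$. Hence $R=\dim\cH_q$, and (A3) follows from the second bound in \eqref{eq:sample}. In (M1), norms on the fixed-dimensional space of one label are equivalent, so
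\[
\|T_h\|^2\lesssim k\,\E h(u)^2\lesssim(k/n)\sum_jh(u_j)^2 .
\]
Thus every unit vector in the row space has a preimage under $\phi_q(X)^\top$ of squared norm $\lesssim k/n$. This is (A5).

\emph{Step 5: (A2).} Let $T=e_i\otimes\phi_{q-1}(x_j)$ and
\[
h(u)=\ip T{\phi_q(x(u))}=m^{-1/2}B^{1-2q}g_i(u)\cK(u_j,u)^{q-1}.
\]
The tensor $T-T_h$ is orthogonal to all columns of $\phi_q(X)$, so $\|PT\|\le\|T_h\|$. It suffices to prove $\|g_i\cK(u_j,\cdot)^{q-1}\|_{\cH_q}\lesssim1$. Put $\kappa_j=\kappa(u_j,\cdot)$. Splitting each of $g_1,\dots,g_m$ along $\kappa_j$ and its orthogonal complement gives
\[
\cK(u_j,\cdot)=\frac{\cK(u_j,u_j)}{\kappa(u_j,u_j)}\,\kappa_j+\sqrt{\frac{\cK(u_j,u_j)}m}\ g',
\]
where $g'$ is standard Gaussian in that complement and $\cK(u_j,u_j)=O(1)$. Expand the $(q-1)$-th power. A term containing $\kappa_j^t$ with $t\ge1$ is bounded by starting from $\|\kappa_j^t\|_{\cH_t}=\kappa(u_j,u_j)^{t/2}$ and applying $M_{g'}$ and $M_{g_i}$. By \eqref{eq:Mg}, its norm is $\lesssim1$. For the remaining term, start from $g_i\in\cH_1$ and apply $M_{g'}$. Its norm is $\lesssim m^{A/2}m^{-(q-1)/2}\le1$. No independence between $g'$ and $g_i$ is needed here.

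\emph{Step 6: (A1).} Bernstein's inequality gives $|\cK-\kappa|\lesssim m^{-1/2}$ at all pairs of samples. In particular, $\|x_j\|^2\ge m/(2B^2)$. In both models $\E_{u'}\kappa(u,u')^2=O(1/(k\bar r))$, so $\sum_l\kappa(u_j,u_l)^2\lesssim n/(k\bar r)$ by (T2). Bounding the norm of the Gram matrix by its largest absolute row sum, we get
\[
\|\phi_{q-1}(X)\|_2^2\lesssim\max_j\sum_l\kappa(u_j,u_l)^2+nm^{-(q-1)/2}\lesssim\frac n{k\bar r}\lesssim\frac nR .\qedhere
\]
\end{proof}

\subsection{Proof for Theorem \ref{thm:model}}
\begin{proof}
Since $\eta=O(\nu^{-1/2})$, parts 1 and 3 follow from Lemma \ref{lem:model} and Theorems \ref{thm:exact} and \ref{thm:rnlmf}.

For part 2, write $\Phi=\Phi_{\sqrt m}$ and take $\omega(y)=\exp(-\|y\|^2/(2m))$. Let $Q=\lceil\nu^{c_4}\rceil$. We choose $c_4$ small and then $c_3$ large, so that $Q\ge\max\{q,L^2\}$. Let $Z=U\Sigma V^\top$ be $\Phi(X)$ with the blocks of degree above $Q$ in \eqref{eq:fock} set to zero. Bounding the nuclear norm of the tail by the sum of its column norms gives
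\[
\ip{UV^\top}{\Phi(X)}=\|Z\|_*\ge\|\Phi(X)\|_*-n/\sqrt{Q!}\,.
\]
Every vector in the row space of $Z$ has the form $(\omega(x_j)h(u_j))_j$ with $h\in\cH_Q$. By \eqref{eq:sample} and $e^{-1/2}\le\omega\le1$, the projector $\Pi=VV^\top$ satisfies (A3) once $\mu$ is increased to $Q^{2r}L^{O(1)}$. We use this $\mu$ and the corresponding $\Lambda$.

Let $v_j\in\R^m$ be the gradient at $x_j$ of $y\mapsto\ip{UV^\top e_j}{\Phi(y)}$. Then $\|v_j\|\le\sqrt{\Pi_{jj}/m}$. An orthogonal matrix $O$ acts on the feature space by an isometry that preserves degrees. Hence replacing $X$ by $OX$ replaces $v_j$ by $Ov_j$. The law of $X$ in \eqref{eq:model} is invariant under this replacement, so the direction of $v_j$ is uniform. With high probability, $\|v_j\|_\infty=O(\sqrt{L/m})\|v_j\|$. By \eqref{eq:taylor},
\[
|\ip{UV^\top}{\Phi(Y)-\Phi(X)}|\le\Lambda^c\lambda_0\|H\|_1 .
\]
Degree-$q$ tensors in the kernel of $P$ are orthogonal to the columns of $Z$. So the last term of \eqref{eq:subgrad}, for $M=\Phi(Y)$, is at least $\cN(Y)/\sqrt{q!}$. Lemma \ref{lem:key} now gives
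\[
\cJ(Y)-\cJ(X)\ge(\gamma\lambda/2-\Lambda^c\lambda_0)\|H\|_1+\big(1/\sqrt{q!}-\lambda\tau\big)\cN(Y)-n/\sqrt{Q!}\,.
\]
Take $\lambda=\Lambda^{c+2}\lambda_0\ge1/(mn)$. Our choice of $c_4$ and $c_3$ makes $\eta$ smaller than any required fixed power of $1/\Lambda$. Thus Lemma \ref{lem:key} does apply, and $\lambda\tau\le1/\sqrt{q!}$. Every minimizer satisfies $\|H\|_1\le4mn^2/(\gamma\sqrt{Q!})\le e^{-Q}$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:alg}}
\begin{proof}
\emph{Geometry of the samples.} Let $s_{jl}=\|\Psi(u_j)-\Psi(u_l)\|$. Given the latent variables, the entries of $x_j-x_l$ are independent and normal with standard deviation $s_{jl}/B$. A standard normal variable lies in $[-1/5,1/5]$ with probability less than $0.16$. So, with high probability, for all $j,l$ and both halves $I$,
\begin{equation}\label{eq:secant}
\|x_j-x_l\|_\infty\le s_{jl},\qquad |x_{ij}-x_{il}|\ge s_{jl}/(5B)\ \text{ for at least }\tfrac45|I|\text{ indices }i\in I .
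\end{equation}
Call $l\ne j$ a neighbor of $j$ if $s_{jl}\le s_0:=\gamma\delta_1/100$. The map $\psi$ has Lipschitz constant $O(1)$ in (M1) and $O(p)$ in (M2). Hence a given $l$ is a neighbor with probability at least a constant times $s_0^r/(k\bar r)$. Since $1/s_0\lesssim1$, for $c_5$ large every column has at least $L^2\ge T$ neighbors with high probability. We condition on $X$ and these events.

\emph{Line 2.} Fix $I$ and $j$. A candidate median $v$ is independent of the noise in column $j$. Consider one summand of $d_I(\hat x_j,v)-d_I(\hat x_j,x_j)$. At a clean position it equals the corresponding summand of $d_I(x_j,v)$. At a corrupted position it is at least the negative of that summand. By Hoeffding's inequality and a union bound over at most $n^{T+1}$ pairs $(j,v)$,
\[
d_I(\hat x_j,v)-d_I(\hat x_j,x_j)\ge\gamma\,d_I(x_j,v)-\gamma/100 .
\]
Let $v^*$ be the median of $T$ fixed neighbors of $j$. Independently for each $i$, we have $|v^*_i-x_{ij}|\le s_0$ except with probability at most $e^{-\gamma^2T/2}\le\gamma/100$. Thus $d_I(x_j,v^*)\le3\gamma/100$ with high probability. By minimality and the triangle inequality,
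\[
d_I(\hat x_j,\tilde x_j)-d_I(\hat x_j,x_j)\le d_I(x_j,v^*).
\]
Therefore $d_I(x_j,\tilde x_j)\le4/100$, and $|\tilde x_{ij}-x_{ij}|\le\delta_1$ on at least $9/10$ of $I$.

\emph{Lines 3 and 4.} It follows that $S_j$ contains every neighbor of $j$. Conversely, if $l\in S_j$, then $|x_{ij}-x_{il}|\le5\delta_1$ on at least $3/10$ of $I$. By \eqref{eq:secant}, $\|x_j-x_l\|_\infty\le s_{jl}\le25B\delta_1=\delta$. The set $S_j$ depends only on the rows in $I$. So, for $i\notin I$, a strict majority of the entries $\hat x_{il}$, $l\in S_j$, are clean, except with probability at most $e^{-\gamma^2L^2/2}$. Hence $\|Y_0-X\|_\infty\le\delta$ with high probability.

\emph{The iteration.} The noise satisfies (N1), so \eqref{eq:sharp} holds by Theorem \ref{thm:model}. The linearization error of $\phi_q$ between two points $y,y'$ of the cube has norm at most $q^2\|y-y'\|^2/m$. Summing over the columns in \eqref{eq:sur} gives
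\[
\cJ(Y)\le\cJ_t(Y)\le\cJ(Y)+\frac{2q^2}m\|Y-Y_t\|_F^2 .
\]
The matrix $X$ is feasible at every step, and $\|Y_t-X\|_\infty\le2\delta$. Therefore
\[
\frac{\gamma\lambda}4\|Y_{t+1}-X\|_1\le\cJ_t(X)-\cJ(X)\le\frac{4q^2\delta}m\|Y_t-X\|_1=\frac{\gamma\lambda}8\|Y_t-X\|_1 .
\]
The error is halved at each step, and $\|Y_0-X\|_1\le\delta mn\le mn$. If a step is solved only to accuracy $\epsilon$, then $\epsilon$ is added to the right side, and these contributions sum to at most $8\epsilon/(\gamma\lambda)$ in the final error.
\end{proof}

\end{document}
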